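\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\tO}{\tilde{\mathrm{O}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bw}{\bar{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\operatorname{diff}}

\title{Real-Weighted Matching in General Graphs\\in $\tO(n^{2.5})$ Expected Time and Its Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum-weight perfect matching problem in general graphs with arbitrary real edge weights.
On dense graphs with $n$ vertices, the blossom algorithm takes $\OO(n^3)$ time, whereas scaling takes $\tO(n^{2.5})$ time if the weights are polynomially bounded integers.
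In this paper, we give a Las Vegas algorithm that finds an optimal matching and an optimal dual solution for real weights in $\tO(n^{2.5})$ expected time.
It only adds, subtracts, halves, and compares real numbers, each at unit cost.
The algorithm replaces the input by sparse surrogates, the smallest of which is kept optimal by local primal-dual updates.
As an application, we obtain the same bound for finding a negative cycle in a real-weighted undirected graph, or single-source distances if there is none.
\end{abstract}

\section{Introduction}
Finding a minimum-weight perfect matching in a general graph is one of the oldest problems of combinatorial optimization.
Edmonds' blossom algorithm~\cite{Edmonds} was implemented in $\OO(n^3)$ time in the 1970s~\cite{Gabow74,Lawler} and in $\OO(n(m+n\log n))$ time in 1990~\cite{Gabow18}, for graphs with $n$ vertices and $m$ edges.
These bounds hold for real weights.

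Faster algorithms are known for integer weights of magnitude at most $W$.
Scaling takes $\tO(m\sqrt n\log(nW))$ time~\cite{GT,DPS}, and an algebraic method takes $\tO(Wn^\omega)$ time~\cite{CGS}.\footnote{The notation $\tO$ hides factors polylogarithmic in $n$, and $\omega$ is the exponent of matrix multiplication. An almost-linear-time algorithm for the unweighted problem has recently been announced~\cite{OpenAI}.}
For directed shortest paths, the analogous gap between integer and real weights has recently been almost closed~\cite{Fineman,HLLZ}.
For matching in general graphs, to the best of our knowledge, no bound $\OO(n^{3-\gamma})$ with a constant $\gamma>0$ was known for real weights.

In this paper, we show that the real-weighted problem can be solved by a Las Vegas algorithm in $\tO(n^{2.5})$ expected time (Theorem~\ref{thm:main}).
Addition, subtraction, halving, and comparison of reals are counted at unit cost, and no other operation is applied to the weights.
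The bound improves on the blossom algorithm when $m$ exceeds $n^{1.5}$ by a sufficiently large polylogarithmic factor.
On dense graphs it matches the scaling bound for small integers up to logarithmic factors.

Our starting point is the local update studied by Morita, Shiroshita, Yamaguchi, and Yokoi~\cite{MSYY}.
They showed that one shortest path search restores primal and dual optimality in the assignment problem after the weights change around one vertex, and that $n$ such updates solve the problem from scratch.
A similar update is available in general graphs~\cite{BD,Weber}.
We perform $\tO(n)$ of these updates, but on a graph with only $\tO(n^{1.5})$ edges.

The idea is as follows.
Suppose that we learn a canonical dual solution with increasing precision.
The edges that still look tight form a decreasing sequence of graphs, which depends only on the input.
We cover each of these graphs by clusters of small diameter, in such a way that the vertices change their attachment to the clusters only $\tO(n)$ times in total.
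Inside a cluster the weights are close to sums of vertex labels, so most edges can be replaced by a small gadget.
Our main observation is that the resulting \emph{surrogate}, with $\tO(nk)$ edges, predicts the dual solution well enough to cover the next $k$ changes, however many numerical scales they span.
We solve the surrogate for $k\approx\sqrt n$ exactly by local updates, and correct its predictions by running the scaling algorithm on larger surrogates at longer intervals.

Several ingredients come from earlier work.
The canonical dual solution appears in~\cite{GT,CGS}, and discarding variables on the basis of rounded solutions goes back to Tardos~\cite{Tardos}.
The clusters are obtained by random shifts~\cite{MPX,EN}, whose stability under edge deletions was exploited by Forster and Goranci~\cite{FG}.
We also use correlated sampling~\cite{KT}.

Section~\ref{sec:pre} collects the facts on matchings that we need.
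Section~\ref{sec:sur} constructs the surrogates, and Section~\ref{sec:alg} presents the algorithm.
Section~\ref{sec:app} gives the application to undirected shortest paths.

\section{Preliminaries}\label{sec:pre}
Graphs may have parallel edges, and loops are ignored.
For a real function $q$ on a finite set, we write $\|q\|\coloneqq\max q-\min q$.
This is a seminorm that vanishes exactly on the constants.
Multiplying a real by a polynomially bounded integer, and rounding a polynomially bounded ratio of two reals, take $\OO(\log n)$ of our basic operations.

For a graph $G$ with edge weights $w$, let $\zeta_G(v)$ be the minimum weight of a perfect matching in $G-v$.
The graph is \emph{factor-critical} if all these values are finite.
An \emph{optimal pair} is a minimum-weight perfect matching together with the dual solution and the blossoms maintained by Edmonds' algorithm.
We use two known results.

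\begin{lemma}[cf.~\cite{BD,Weber,Gabow18}]\label{lem:local}
Given a graph $\Gamma$ with $N$ vertices and $M$ edges, an optimal pair, and a vertex $z$, each of the following takes $\OO(M+N\log N)$ time.
\begin{itemize}
\item[(a)] Finding an optimal pair after the edges around $z$ are changed arbitrarily, provided that a perfect matching still exists.
\item[(b)] Computing $\zeta_{\Gamma-z}$.
\end{itemize}
\end{lemma}

Each task takes two searches of Edmonds' algorithm.
A search from a temporary pendant neighbor of $z$ expands all the blossoms containing $z$, after which $z$ can be unmatched.
For (a), we reset the dual variable of $z$ and augment.
For (b), we delete $z$ and search from its former mate until no further step is possible.
The vertices with finite $\zeta_{\Gamma-z}$ are then the outer ones, and their dual variables give these values.

\begin{lemma}[Gabow and Tarjan~\cite{GT}]\label{lem:GT}
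For a graph with $N$ vertices, $M$ edges, a perfect matching, and integer weights of magnitude $N^{\OO(1)}$, one can find in $\tO(M\sqrt N)$ time an optimal pair for weights that differ from the given ones by $\OO(1)$ on each edge.
\end{lemma}

This is the relaxed complementary slackness with which their algorithm terminates.

\subsection{Canonical Potentials}
Let $G=(V,E)$ be factor-critical with $n$ vertices.
For $p\colon V\to\mathbb R$, the \emph{reduced weight} of an edge is $w_p(uv)\coloneqq w(uv)+p(u)+p(v)$.

\begin{definition}
A \emph{certificate} for $p$ is a rooted tree of vertex sets, called \emph{blossoms}, with root $V$ and the singletons as leaves.
Each nonleaf $B$ is partitioned by its children, whose number is odd and at least three, and it has \emph{cycle edges} joining the children cyclically.
We require the following.
\begin{itemize}
\item All the cycle edges of $B$ have the same reduced weight $h(B)$, and $h$ is nondecreasing toward the root.
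\item Every edge satisfies $w_p(uv)\ge h(u,v)$, where $h(u,v)\coloneqq h(B)$ for the smallest blossom $B$ containing $u$ and $v$.
\end{itemize}
We put $h=-\infty$ on the leaves, and call $p$ \emph{canonical} if it has a certificate.
\end{definition}

Whether $p$ is canonical depends only on the order, including ties, of the reduced weights.

\begin{lemma}[cf.~\cite{GT,CGS}]\label{lem:can}
\begin{itemize}
\item[(a)] A function $p$ is canonical if and only if $\|p-\zeta_G\|=0$. For every $v$, the cycle edges of a certificate contain a minimum-weight perfect matching of $G-v$.
\item[(b)] In any certificate, $h(u,v)$ is the minimum over $u$--$v$ paths of the largest reduced weight on the path. For every $t$, the components formed by the edges with $w_p\le t$, or by those with $w_p<t$, are blossoms.
\item[(c)] If $G$ is simple, a certificate can be computed from a canonical $p$ in $\tO(n^{2.5})$ time.
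\end{itemize}
\end{lemma}

\begin{proof}
(a) Take a certificate.
For each blossom $B$ other than the root and the leaves, let $g(B)\ge0$ be the increase of $h$ from $B$ to its parent.
A perfect matching $\mu$ of $G-v$ has at most $(|B|-1)/2$ edges inside $B$, so
\[
w(\mu)+\sum_{u\in V}p(u)-p(v)=w_p(\mu)\ge\frac{n-1}{2}h(V)-\sum_B\frac{|B|-1}{2}g(B).
\]
Choosing alternate cycle edges recursively attains equality.
Hence $\zeta_G-p$ is constant.
Conversely, on a factor-critical graph, the last search in Lemma~\ref{lem:local}(b) ends with a single blossom and thus yields a certificate for some $p$.
Adding a constant to $p$ preserves it.

(b) Each blossom $B$ is connected by edges of reduced weight at most $h(B)$, and every edge leaving $B$ has reduced weight at least the $h$-value of its parent.
Both claims follow.

(c) Consider a component of the edges with $w_p\le t$, and contract inside it the components of the edges with $w_p<t$.
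By (b), the edges with $w_p=t$ form a factor-critical graph there.
A maximum matching and one unweighted blossom search decompose it into nested odd cycles.
The nontrivial graphs arising in this way have $\OO(n)$ vertices and $\OO(n^2)$ edges in total.
\end{proof}

\subsection{Bicliques}\label{sec:bic}
A \emph{biclique} consists of two possibly overlapping vertex sets $U,U'$, called its \emph{sides}, with labels $a\colon U\to\mathbb R$ and $b\colon U'\to\mathbb R$.
It stands for the edges $uv$ $(u\in U,\ v\in U')$ with weights $a(u)+b(v)$.

A standard gadget represents a biclique sparsely.
A Bene\v{s} network with $N$ inputs and $N$ outputs has size $\OO(N\log N)$, and links any equally large sets of inputs and outputs by vertex-disjoint paths~\cite{Leighton}.
Replace each vertex $g$ of the network by an edge $g_{\rm in}g_{\rm out}$ and each arc $(g,g')$ by an edge $g_{\rm out}g'_{\rm in}$, all of weight $0$.
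Join each $u\in U$ to the in-copy of its own input with weight $a(u)$, and each $v\in U'$ to the out-copy of its own output with weight $b(v)$.
A set of these joining edges extends to a matching covering the gadget if and only if it is a matching and uses equally many vertices from the two sides.
Hence replacing bicliques by gadgets preserves $\zeta$ on the original vertices.

\section{Sparse Surrogates of a Dense Instance}\label{sec:sur}
In this section and the next, $G=(V,E)$ is a complete graph on an odd number $n$ of vertices, and the goal is to compute a canonical potential.
Let $\pi$ be the canonical potential that is \emph{normalized} as follows: $0$ is the least $t$ for which the edges with $w_\pi\le t$ form a component with more than $n/2$ vertices.
We write $\bw\coloneqq w_\pi$, and fix a certificate for $\pi$ with its function $h$.

\subsection{States}
A \emph{state} $S=(X,\cN,A,o)$ consists of
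\begin{itemize}
\item an odd set $X\subseteq V$ with $|X|>n/2$;
\item a partition $\cN$ of $X$ into odd sets, called \emph{nodes};
\item a set $A$ of edges between distinct nodes, at most one for each pair of nodes;
\item \emph{offsets} $o\colon X\to\mathbb R$.
\end{itemize}
Let $G_S$ be obtained from $G[X]$ with weights $w_o$ by contracting the nodes.
We identify a function $q$ on the nodes with the function on $X$ that equals $o+q(C)$ on each node $C$.
This preserves reduced weights and the seminorm of differences.

Let $\theta_0>\theta_1>\dots>\theta_T=0$ be the distinct values among $0$ and $|\bw(e)|$ $(e\in E)$.
The \emph{true state} $S_i=(X_i,\cN_i,A_i,o)$ is defined as follows.
The set $X_i$ is the component with more than $n/2$ vertices formed by the edges with $\bw\le\theta_i$.
The nodes are the components in $X_i$ formed by the edges with $\bw<-\theta_i$.
Between each pair of nodes we take the edge of least $\bw$, breaking ties by a fixed order on $E$, and put it in $A_i$ if $\bw\le\theta_i$.
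The offsets may be any function such that $\pi-o$ is constant on each node.

Thus $|\bw|\le\theta_i$ on $A_i$, and each node has at most $n/2$ vertices.
The state $S_0$ has $X_0=V$, singleton nodes, and $A_0=E$, so it is known in advance.
As $i$ grows, $X_i$ shrinks, nodes merge or leave, and $A_i$ shrinks.

\begin{lemma}\label{lem:state}
The function $\pi$ is canonical for $G_{S_i}$.
It has a certificate whose cycle edges lie in $A_i$, with the same values $h(u,v)$ as in $G$ for $u,v$ in distinct nodes.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:can}(b), $X_i$ and the nodes are blossoms.
The part of the certificate between them is a certificate for $G_{S_i}$, and its cycle edges have $\bw\le\theta_i$.
A cycle edge has the least $\bw$ among the edges between its two nodes, so it can be replaced by the parallel edge in $A_i$.
\end{proof}

\subsection{Clusters That Rarely Change}
For a state $S$, consider the bipartite graph with two copies $v^+,v^-$ of each $v\in V$, and edges $u^+v^-$ and $u^-v^+$ for each $uv\in A$.
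Let $d$ be its unweighted distance.
Functions on $V$ and $E$ are applied to the copies in the obvious way.

At the outset, each copy $c$ independently draws an integer $\tau_c\ge0$ with $\Pr[\tau_c\ge t]=2^{-t}$.
Put $\beta(x)\coloneqq\min_c(d(c,x)-\tau_c)$.
We call $x$ a \emph{member} of the \emph{center} $c$ if $d(c,x)-\tau_c\le\beta(x)+4$, and a \emph{core member} if $d(c,x)-\tau_c\le\beta(x)+2$.
Since $\beta$ changes by at most one along an edge, the following hold.
\begin{itemize}
\item The two ends of any edge are core members of a common center.
\item All the neighbors of a core member of $c$ are members of $c$.
\item A shortest path from $c$ to a member of $c$ consists of members of $c$.
\end{itemize}

Each member $x$ of $c$ is assigned a shortest path to $c$, its \emph{root path}.
At the outset, each copy $x$ draws a sequence of independent pairs $(y,\xi)$, where $y$ is a uniform copy and $\xi$ is uniform in $[0,1]$.
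Let $R(x)$ be the number of shortest $c$--$x$ paths.
The \emph{parent} of $x\ne c$ is the first $y$ in its sequence that is a neighbor one step closer to $c$ and has $\xi<R(y)/R(x)$.
The root path follows the parents.
For a fixed state, it is a uniformly random shortest path.
We store only the first $\OO(n\log n)$ pairs of each sequence, with $\OO(\log n)$ bits of each $\xi$.
If they do not determine the parent, we take the first neighbor that is one step closer.

The \emph{record} of $v\in V$ consists of $\lfloor\log_2\deg_A(v)\rfloor$ and, for both copies of $v$, their memberships, core memberships, and root paths.
Let $\diff(S,S')$ be the number of vertices whose records in $S$ and $S'$ differ, plus the number of nodes of $S$ that are not nodes of $S'$.
For $i\le j$, put
\[
D(i,j)\coloneqq\sum_{a=i}^{j-1}\diff(S_a,S_{a+1})\ \ge\ \diff(S_i,S_j).
\]

\begin{lemma}\label{lem:good}
There are $\ell=\OO(\log n)$ and $D_0=\OO(n\log^5n)$ such that the following hold with probability at least $0.9$:
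all $\tau_c$ are at most $\ell-4$, every copy is a member of at most $\ell$ centers in every true state, and $D(0,T)\le D_0$.
\end{lemma}

We call the random choices \emph{good} in this case.
As $\beta\le0$, root paths then have at most $\ell$ edges.

\begin{proof}
The $\OO(n^2)$ true states do not depend on the random choices.
View $\tau_c$ as the integer part of an exponential variable of rate $\ln2$.
If such independent variables are added to arbitrary constants, then at least $t$ of the sums lie within $5$ of the maximum with probability at most $(1-2^{-5})^{t-1}$~\cite{EN}.
A union bound gives the first two claims with high probability; fix such shifts.
By another union bound, truncating the sequences affects no true state with high probability.
We may therefore analyze the untruncated sequences.

Nodes contribute at most $2n$ to $D(0,T)$, since they are blossoms and each disappears at most once.
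Degrees contribute $\OO(n\log n)$.

Fix a copy $x$.
The value $\beta(x)$ is nondecreasing and takes $\OO(\ell)$ values.
While it stays constant, $x$ gains no membership, and $d(c,x)$ takes at most five values as long as $x$ is a member of $c$.
Hence the memberships of $x$ split into $\OO(\ell^2)$ intervals of states, on each of which $c$, $d(c,x)$, and $\beta(x)$ are fixed.

Consider two consecutive states in such an interval.
Let $f(y)$ be the fraction of the old shortest $c$--$y$ paths that are destroyed.
If $d(c,y)$ is unchanged, the old and new distributions of the parent of $y$ have total variation distance $\nu\le f(y)$.
The first pair accepted under either distribution is accepted under both with probability $(1-\nu)/(1+\nu)$.
So the parent changes with probability at most $2f(y)$.

If the root path of $x$ changes, then the old and new paths first diverge at such a vertex $y$.
Whether the old path visits $y$ is independent of the sequence of $y$.
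Over the vertices $y$ at any one distance from $c$, the sum of $\Pr[\text{the old path visits }y]\,f(y)$ is the probability that the remaining part of the old path is destroyed, which is at most $f(x)$.
The root path thus changes with probability at most $2\ell f(x)$.

Finally, $f(x)$ is at most the decrease of $\ln R(x)$, and $1\le R(x)\le n^\ell$.
Each interval therefore has $\OO(\ell^2\log n)$ changes in expectation.
Summing and applying Markov's inequality completes the proof.
\end{proof}

The records of any state are computed by a breadth-first search from each center through its members.
This takes $\tO(n^2)$ time if we stop as soon as some copy has more than $\ell$ memberships.

\subsection{The Surrogate}
For a center $c$, define labels on its members by $\lambda_c(c)\coloneqq0$ and $\lambda_c(x)\coloneqq w(xy)-\lambda_c(y)$, where $y$ is the parent of $x$.
The \emph{residual} of an edge between members is
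\[
\rho_c(xy)\coloneqq w(xy)-\lambda_c(x)-\lambda_c(y).
\]

Let $k$ be a power of two.
A vertex of $X$ is \emph{heavy} if its degree in $A$ is at least $2k$, and \emph{light} otherwise.
We mark at most $3k$ nodes as \emph{exceptional} by two rules.
\begin{itemize}
\item[(R1)] To each edge $uv\in A$ with heavy ends, assign a center of which $u^+$ and $v^-$ are core members.
Scan these edges in nondecreasing order of their residuals for the assigned centers, and greedily pick up to $k$ edges with pairwise disjoint end nodes.
Mark those nodes.
\item[(R2)] For a heavy core member $x$ of $c$, its \emph{score} is the $k$th smallest value of $\rho_c$ on the edges at $x$.
The score of a node containing a heavy vertex is the maximum over its copies and their centers.
Mark the $k$ nodes with the highest scores, or all scored nodes if there are fewer.
\end{itemize}

\begin{definition}
A \emph{$k$-surrogate} of $S$ is a graph on the nodes that consists of the following.
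\begin{itemize}
\item The edges of $A$ incident to a light vertex or an exceptional node, and optionally any other edges of $G_S$.
\item For each center $c$, the edges $uv$ of weight $\lambda_c(u^+)+\lambda_c(v^-)+o(u)+o(v)$, where $u^+$ and $v^-$ range over the heavy core members of $c$ in nonexceptional nodes.
\end{itemize}
\end{definition}

The first part requires only $\OO(nk)$ edges.
The second is one biclique per center, after each node keeps its least label on each side.
If every copy has at most $\ell$ memberships, the sides have total size $\OO(n\ell)$ and the construction takes $\tO(n^2)$ time.

Let $\theta(i,k)\coloneqq\theta_j$, where $j\ge i$ is the largest index with $D(i,j)<k$.
This is the scale at which the next $k$ changes are completed.
Put $P\coloneqq(4\ell+3)n$.

\begin{theorem}\label{thm:sur}
If the random choices are good, then every $k$-surrogate $H$ of $S_i$ is factor-critical and satisfies $\|\zeta_H-\pi\|\le P\,\theta(i,k)$.
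\end{theorem}

\begin{proof}
Let $j$ be as above and write $\theta=\theta_j$.
Call a node of $S_i$ \emph{stable} if it is also a node of $S_j$ and its vertices have the same records in both states.
Fewer than $k$ nodes are unstable.
A stable node lies in $X_j$, and every edge leaving it has $\bw\ge-\theta$.

For a member $x$ of $c$ in $S_i$, define
\[
\delta_c(x)\coloneqq\lambda_c(x)+\pi(x)-(-1)^{d(c,x)}\pi(c).
\]
Then $\delta_c(c)=0$, and
\begin{equation}\label{eq:res}
\rho_c(xy)=\bw(xy)-\delta_c(x)-\delta_c(y).
\end{equation}
Residuals vanish on root paths.
If $x$ lies in a stable node, its root path lies in $A_j$, so \eqref{eq:res} gives
\begin{equation}\label{eq:stable}
|\delta_c(x)|\le\ell\theta.
\end{equation}

We first bound $\zeta_H$ from above.
Suppose that $e\in A_i$ has heavy ends in nonexceptional nodes.
Then (R1) picked $k$ node-disjoint edges whose residuals are at most that of $e$.
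One of them joins two stable nodes, so by \eqref{eq:res} and \eqref{eq:stable} its residual is at least $-(2\ell+1)\theta$.
Hence a biclique contains an edge parallel to $e$ that is heavier by at most $(2\ell+1)\theta$.
All other edges of $A_i$ belong to $H$.
By Lemmas~\ref{lem:state} and~\ref{lem:can}(a),
\begin{equation}\label{eq:up}
\zeta_H\le\zeta_{G_{S_i}}+\tfrac n2(2\ell+1)\theta.
\end{equation}

We next bound the scores.
Let $x$ be a heavy core member of $c$ in a stable node.
Its record is unchanged and $2k$ is a power of two, so it has at least $2k$ edges in $A_j\subseteq A_i$.
They lead to distinct nodes of $S_i$, more than $k$ of which are stable.
Each edge to such a node has residual at most $(2\ell+1)\theta$.
Thus stable nodes have scores at most $(2\ell+1)\theta$.
Any $k$ nodes include a stable one, so by (R2) the same bound holds for nonexceptional nodes.

Now take a biclique edge given by members $x,x'$ of $c$ in distinct nodes.
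Among the $k$ edges at $x$ with least residual, some edge $xy$ leads to a stable node.
Therefore
\[
\delta_c(x)\ge\bw(xy)-(3\ell+1)\theta,\qquad \bw(xy)\ge-\theta.
\]
Choose $x'y'$ in the same way.
Since $y,y'\in X_j$, Lemma~\ref{lem:can}(b) gives
\[
h(x,x')\le\max\{\bw(xy),\ \theta,\ \bw(x'y')\}\le\bw(xy)+\bw(x'y')+3\theta.
\]
The reduced weight of the biclique edge under $\pi$ is $\delta_c(x)+\delta_c(x')$, which is thus at least $h(x,x')-(6\ell+5)\theta$.
If we raise all the biclique edges by $(6\ell+5)\theta$ and add them to $G_{S_i}$, the certificate of Lemma~\ref{lem:state} remains valid.
Consequently
\[
\zeta_H\ge\zeta_{G_{S_i}}-\tfrac n2(6\ell+5)\theta.
\]
Together with \eqref{eq:up}, this proves the theorem.
\end{proof}

\section{A Subcubic Algorithm via Local Updates}\label{sec:alg}
To use Theorem~\ref{thm:sur}, we must remove the factor $P$ from the error and then pass to a later state.
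These steps are described in Sections~\ref{sec:ref} and~\ref{sec:move}, and combined in Section~\ref{sec:all}.

\subsection{Refining an Estimate}\label{sec:ref}
Put $Q\coloneqq100n^2P$.
The following subroutine does not need to know the error of its input.

\begin{lemma}\label{lem:ref}
Let $H$ be a graph on an odd number, at most $n$, of vertices.
Suppose that it is given by $s=\OO(n^2)$ explicit edges, which include a Hamiltonian cycle, and bicliques whose sides have total size $\tO(n)$.
Given any $p$, one can find $p'$ and $\eps\ge0$ with
\[
\|p'-\zeta_H\|\le\eps\le\|p-\zeta_H\|/Q
\]
in $\tO(n^2+s\sqrt n)$ time.
\end{lemma}

\begin{proof}
Replace the weights by the reduced weights under $p$, adjusting the labels.
Then $q^*\coloneqq\zeta_H-p$ is canonical; put $\Delta\coloneqq\|q^*\|$.
Sort the explicit weights together with all the sums $a(u)+b(v)$ of the bicliques.
There are $M=\tO(n^2)$ values, and we call the differences between consecutive distinct values \emph{gaps}.

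\emph{Compression.}
For $\eta>0$, construct $H_\eta$ as follows.
In each biclique, let $u_0$ and $v_0$ minimize $a$ and $b$, and delete the edges $uv$ with both $a(u)>a(u_0)+\eta$ and $b(v)>b(v_0)+\eta$.
Then apply to the weights the increasing map $\varphi$ that sends the least value to $0$, shortens every gap longer than $3\eta$ to $3\eta$, and preserves the other gaps.

We claim that a function $q$ with $\|q\|\le\eta$ is canonical for $H$ if and only if it is canonical for $H_\eta$.
Under $q$, a deleted edge $uv$ is strictly heavier than every edge of the retained walk $u,v_0,u_0,v$.
By Lemma~\ref{lem:can}(b), it is neither a cycle edge nor a violation of a certificate.
Moreover, $q$ changes the difference of two weights by at most $2\eta$, so $\varphi$ preserves the order of the reduced weights.
This proves the claim.

If $a(u)\le a(u_0)+\eta$, then
\[
\varphi(a(u)+b(v))=\bigl(a(u)-a(u_0)\bigr)+\varphi(a(u_0)+b(v)),
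\]
and symmetrically for $b$.
So each biclique becomes two bicliques, and all weights and labels of $H_\eta$ lie in $[0,3M\eta]$.
Round them to multiples of $\eta/2^J$ for a sufficiently large $J=\OO(\log n)$, insert the gadgets, and add a vertex $z$ joined to all original vertices.
Lemmas~\ref{lem:GT} and~\ref{lem:local}(b) then give $q_\eta$ with $\|q_\eta-\zeta_{H_\eta}\|\le\eta/Q'$, where $Q'$ is the least power of two with $Q'\ge8Q$.
This takes $\tO(n^2+s\sqrt n)$ time.

Say that $\eta$ \emph{passes} if $\|q_\eta\|\le\eta/2$.
By the claim, every $\eta\ge4\Delta$ passes, and every passing $\eta$ satisfies $\Delta\le\eta$ and $\|q_\eta-q^*\|\le\eta/Q'$.

\emph{Finding the scale.}
If $\Delta>0$, then some gap lies in $[\Delta/(Mn),6\Delta]$.
Otherwise, lower each weight to the least value connected to it by gaps below this range.
Each weight decreases by less than $\Delta/n$, so a canonical $q'$ for the new weights has $\Delta/2<\|q'\|<3\Delta/2$.
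Distinct new weights differ by more than $6\Delta$.
Hence $q'$ and $2q'$ induce the same order of reduced weights, and both are canonical.
This contradicts Lemma~\ref{lem:can}(a).

Take as candidates the numbers $2^jg$, where $g$ is a gap and $|j|\le\log_2(Mn)+4$.
If $\Delta>0$, there is a candidate below $\Delta$ and one in $[4\Delta,8\Delta)$.
So if there is no candidate or the least one passes, then $\Delta=0$ and we return $(p,0)$.
Otherwise, binary search finds a failing candidate whose successor $\eta$ passes.
The former is below $4\Delta$, so $\eta<8\Delta$.
We return $(p+q_\eta,\ \eta/Q')$.
\end{proof}

\subsection{Moving to a Later State}\label{sec:move}
Let $k_0$ be the least power of two with $k_0\ge\sqrt n$.
Every state $S$ produced by the algorithm carries a graph $\Gamma(S)$ that represents a $k_0$-surrogate, together with an optimal pair.

The vertex set of $\Gamma(S)$ is fixed.
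It consists of $V$, a vertex $z$, and $\lceil n\ell/k_0\rceil$ gadgets, each with an input and an output for every vertex of $V$.
Each node is represented by one of its vertices, which is joined to $z$ with weight $0$.
The other vertices of $V$ are even in number and are paired up by edges of weight $0$.
A center occupies one gadget for as long as its biclique has a nonempty side.
Such a center has at least $2k_0$ members, so there are enough gadgets.
A light vertex keeps the edges it had in $A$ when it became light, as long as they join distinct nodes.
Finally, a fixed perfect matching of symbolically infinite weight keeps the graph matchable during updates.

The graph $\Gamma(S)$ has size $\tO(nk_0+n^2/k_0)=\tO(n^{1.5})$.
We obtain an optimal pair for $\Gamma(S_0)$ by $\OO(n)$ local updates, starting from a graph whose finite weights are all zero.

\begin{algorithm}[ht]
\caption{~$\textsc{Move}(S,p,\eps,k)$}
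\begin{description}
\item[Input:] A state $S=(X,\cN,A,o)$, an estimate $p$, a presumed error $\eps\ge0$, and a budget $k\ge k_0$.
\item[Output:] A state $S'=(X',\cN',A',o')$, unless it gives up. The state $S$ is preserved.
\end{description}
\begin{enumerate}
\item Add a constant to $p$ so that it is normalized in $G[X]$, with the same size threshold $n/2$.
Choose $t\in\{5\eps,10\eps,\dots,5n^2\eps\}$ at distance more than $2\eps$ from every $|w_p(e)|$; if $\eps=0$, let $t=0$.
\item In $G_S$, let $X'$ be the component of the edges with $w_p\le t$ that contains more than $n/2$ vertices of $G$.
Let $\cN'$ be the components in $X'$ of the edges with $w_p<-t$.
Give up if one of these sets has even size, or if $|\cN\setminus\cN'|\ge k$.
\item For each $C\in\cN'\setminus\cN$, recursively compute a canonical potential of $G_S[C]$, and add its value at each old node to the offsets there. Let $o'$ be the result.
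\item Between each pair of nodes in $\cN'$, take the edge of $A$ with least $w_{o'}$, if any, using the fixed tie-breaking order. Put it in $A'$ if $w_p\le t$.
\item Compute the records. Give up if a copy has more than $\ell$ memberships, or if $\diff(S,S')\ge k$.
Otherwise turn a copy of $\Gamma(S)$ into $\Gamma(S')$ by local updates.
\end{enumerate}
\end{algorithm}

Recursive calls are made to the whole algorithm of Section~\ref{sec:all}, with fresh randomness and with only the lightest of any parallel edges.

\begin{lemma}\label{lem:move}
On any input, $\textsc{Move}$ takes $\tO(n^{1.5}\min\{k,n\})$ time, apart from recursive calls on fewer than $k$ vertices in total.

Suppose that $S=S_i$ and $\|p-\pi\|\le\eps$.
Then there is an index $i'\ge i$ with $\theta_{i'}\le5n^2\eps$, and with $\eps\le\theta_{i'-1}$ if $i'>i$, such that $\textsc{Move}$ returns $S_{i'}$ or gives up.
For good random choices, it gives up only if $D(i,i')\ge k$.
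\end{lemma}

\begin{proof}
The graphs $\Gamma(S)$ and $\Gamma(S')$ differ only around the nodes that disappear, contain a changed record, or are exceptional in one of the two states.
So $\OO(\diff(S,S')+k_0)$ applications of Lemma~\ref{lem:local}(a) suffice, each taking $\tO(n^{1.5})$ time.
All other work takes $\tO(n^2)$ time.

Under the hypothesis, the values of $w_p-\bw$ lie in an interval of length $2\eps$.
After normalization, this interval contains $0$.
Hence, by the choice of $t$, the tests $w_p\le t$ and $w_p<-t$ agree with the same tests for $\bw$.
Let $i'\ge i$ be the least index with $\theta_{i'}\le t$.
Since $\eps\le t\le5n^2\eps$, it satisfies the stated inequalities, and Step~2 finds $X_{i'}$ and $\cN_{i'}$.

Each new node $C$ is a blossom, so $\pi$ is canonical for $G_S[C]$.
Thus $\pi-o'$ is constant on $C$.
It follows that $w_{o'}$ orders the edges between two nodes as $\bw$ does, and Step~4 finds $A_{i'}$.
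The last claim follows from $\diff(S_i,S_{i'})\le D(i,i')$.
\end{proof}

We will use the following consequence of the definition of $\theta(i,k)$:
\begin{equation}\label{eq:prog}
\text{if }\ 5n^2\eps\le0.7\,\theta(i,k),\ \text{ then }\ D(i,i')\ge k\ \text{ or }\ i'=T.
\end{equation}

We also need to \emph{extend} an estimate $p$ from $X'$ back to $X$.
Contract $X'$ using $p$ as its offsets, and contract the nodes of $S$ outside $X'$ using $o$.
Recursively compute the canonical potential of this graph that vanishes at $X'$, and use it to define $p$ on the other nodes.

If both states are true, this does not increase $\|p-\pi\|$.
Indeed, if $p=\pi$ on $X'$, the contracted certificate shows that the result is $\pi$.
Now let $p-\pi$ take its values on $X'$ in an interval $I$.
Only the edges at the vertex $X'$ change their weights, each by an amount in $I$.
A matching that misses just another node uses exactly one of them, while a matching that misses $X'$ uses none.
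So the new values of $p-\pi$ also lie in $I$.

\subsection{The Overall Algorithm}\label{sec:all}
The procedure $\textsc{Advance}$ predicts $\pi$ over $k$ changes by predicting twice over $k/2$ changes.
Its intermediate estimate is refined only against a surrogate, so it may move to a state that is not true.
This can happen only when the estimate is already accurate enough, and the last step prevents any damage.

\begin{algorithm}[ht]
\caption{~$\textsc{Advance}(S,k)$}
\begin{description}
\item[Input:] A state $S$ and a power of two $k\ge k_0$.
\item[Output:] A function on the nodes of $S$.
\end{description}
\begin{enumerate}
\item If $k=k_0$, return $\zeta_{\Gamma(S)-z}$ on the nodes, replacing any infinite value by $0$.
\item Build a $k$-surrogate $H$ of $S$ whose optional edges form a Hamiltonian cycle.
Apply Lemma~\ref{lem:ref} to $H$ and $\textsc{Advance}(S,k/2)$, obtaining $(p_1,\eps)$.
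\item Set $S'\leftarrow\textsc{Move}(S,p_1,2\eps,k)$. If it gives up, return $p_1$.
\item Extend $\textsc{Advance}(S',k/2)$ from $X'$ to $X$, obtaining $p_2$.
\item Return $p_2$ if $\|p_2-p_1\|\le4\eps$, and $p_1$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:adv}
On any input, $\textsc{Advance}(S,k)$ takes $\tO(n^{1.5}k)$ time, apart from recursive calls to the whole algorithm whose sizes $n_a$ satisfy $\sum_an_a^{2.5}=\OO(k^{2.5})$.
If the random choices are good and $S=S_i$, its output $p$ satisfies $\|p-\pi\|\le6P\,\theta(i,k)$.
\end{lemma}

\begin{proof}
Besides its two calls with parameter $k/2$, the procedure spends $\tO(n^2+nk\sqrt n)=\tO(n^{1.5}k)$ time and solves instances with $\OO(k)$ vertices in total.
Summing over the recursion tree gives the first claim.

We prove the second claim by induction.
The case $k=k_0$ is Theorem~\ref{thm:sur}.
Let $k>k_0$ and put $\sigma\coloneqq\|\zeta_H-\pi\|\le P\,\theta(i,k)$.

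If $\eps<\sigma$, we use only that the output is within $4\eps$ of $p_1$.
Its error is at most $5\eps+\sigma\le6\sigma$, as required.

Suppose that $\eps\ge\sigma$.
Then $\|p_1-\pi\|\le2\eps$, so Lemma~\ref{lem:move} applies in Step~3 and provides an index $i'$.
If $\textsc{Move}$ gives up, then $D(i,i')\ge k$.
Hence $2\eps\le\theta_{i'-1}\le\theta(i,k)$, and $p_1$ is accurate enough.

Otherwise $S'=S_{i'}$.
By induction and Lemma~\ref{lem:ref}, $\eps\le7P\,\theta(i,k/2)/Q$, that is, $5n^2(2\eps)\le0.7\,\theta(i,k/2)$.
By \eqref{eq:prog}, we have $D(i,i')\ge k/2$ or $i'=T$.
In either case, additivity of $D$ gives $\theta(i',k/2)\le\theta(i,k)$.
By induction and the property of the extension, $\|p_2-\pi\|\le6P\,\theta(i,k)$.
If Step~5 rejects $p_2$, then $\|p_2-\pi\|>2\eps\ge\|p_1-\pi\|$, so $p_1$ satisfies the same bound.
\end{proof}

Let $K$ be the largest power of two with $K\le n/\log_2^4n$.
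Graphs below a suitable constant size are solved by Edmonds' algorithm, so we may assume $K\ge k_0$.

\begin{algorithm}[ht]
\caption{~Canonical Potential}\label{alg:main}
\begin{description}
\item[Input:] A real-weighted complete graph on an odd number $n$ of vertices.
\item[Output:] A canonical potential.
\end{description}
\begin{enumerate}
\item Make the random choices and set $S\leftarrow S_0$.
Restart if some $\tau_c$ exceeds $\ell-4$ or some copy has more than $\ell$ memberships. Build $\Gamma(S)$ and its optimal pair.
\item Repeat the following $\lfloor D_0/K\rfloor+1$ times.
\begin{enumerate}
\item Apply Lemma~\ref{lem:ref} to $G_S$ and $\textsc{Advance}(S,K)$, obtaining $(p,\eps)$.
\item If $\eps=0$, extend $p$ from $X$ to $X_0=V$ and return it.
\item Set $S\leftarrow\textsc{Move}(S,p,\eps,\infty)$. Restart if it gives up.
\end{enumerate}
\item Restart.
\end{enumerate}
\end{algorithm}

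\begin{theorem}\label{thm:main}
Given a simple graph with $n$ vertices and real edge weights, a Las Vegas algorithm finds a minimum-weight perfect matching with an optimal dual solution, or reports that there is no perfect matching, in $\tO(n^{2.5})$ expected time.
Here addition, subtraction, halving, and comparison of reals have unit cost.
\end{theorem}

\begin{proof}
We first analyze Algorithm~\ref{alg:main}.
Step~2(a) refines against $G_S$ itself.
So if $S$ is true, then $\|p-\pi\|\le\eps$ for all random choices, and the next state is true by Lemma~\ref{lem:move}.
In particular, any output is canonical.

Suppose that the choices are good and $S=S_i$.
By Lemma~\ref{lem:adv}, $\eps\le6P\,\theta(i,K)/Q$.
If $\theta(i,K)=0$, the algorithm stops.
Otherwise it stops or reaches an index $i'$ with $\theta_{i'}<\theta(i,K)$, so that $D(i,i')\ge K$.
As $D(0,T)\le D_0$, it does not restart.
The expected number of runs is therefore at most $10/9$.

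A run has polylogarithmically many iterations, and takes $\tO(n^{2.5})$ time outside the recursive calls.
We bound $\sum_an_a^{2.5}$ over the sizes of these calls in one run.
\begin{itemize}
\item Calls inside $\textsc{Advance}$ contribute $\OO((D_0/K+1)K^{2.5})=\OO(n^{2.5}/\log n)$.
\item A call in Step~2(c) merges $n_a$ nodes, where $3\le n_a\le n/2$.
Since $\sum_a(n_a-1)\le n$, these calls contribute at most $1.5\,n\,(n/2)^{1.5}$.
\item The call in Step~2(b) has size at most $(n+1)/2$.
\end{itemize}
The sum is at most $(1/\sqrt2+\mathrm o(1))n^{2.5}$.
Over all runs, its expectation is at most $0.8\,n^{2.5}$ for large $n$.
By induction on $n$, the total expected time is $\tO(n^{2.5})$.

Now consider the given graph, which we may assume to have an even number of vertices.
Complete it with edges of sufficiently large weight, and add a vertex $r$ joined to all others.
Algorithm~\ref{alg:main} and Lemma~\ref{lem:can}(c) give a certificate for the resulting graph.
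After attaching a pendant edge to $r$, this certificate is an optimal pair.
Deleting the other edges around $r$ by Lemma~\ref{lem:local}(a) leaves an optimal pair for the completed graph.
Its matching uses an added edge exactly when the given graph has no perfect matching.
\end{proof}

The same bound holds for a maximum-weight matching that need not be perfect: complete the graph with weight $0$, make its order even, replace negative weights by $0$, and negate.

\section{Shortest Paths in Undirected Graphs with Negative Weights}\label{sec:app}
An undirected edge of negative weight cannot be replaced by two opposite arcs, as they would form a negative cycle.
The directed algorithms of~\cite{Fineman,HLLZ} therefore do not apply, and the known bound for real weights is $\OO(n(m+n\log n))$ via matching~\cite{GS}.
The usual reduction needs only $\OO(n)$ vertices if just the negative edges are subdivided.

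\begin{theorem}
Given a simple undirected graph with $n$ vertices, real edge weights, and a vertex $s$, a Las Vegas algorithm finds a negative cycle or, if there is none, the weight of a shortest simple path from $s$ to every vertex.
It runs in $\tO(n^{2.5})$ expected time in the model of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
If the negative edges contain a cycle, we return it.
Otherwise there are fewer than $n$ of them, and we build a graph $\Gamma$ with $\OO(n)$ vertices.
Each vertex $v$ has two copies $v_1,v_2$ joined with weight $0$.
For a nonnegative edge $uv$, join both copies of $u$ to both copies of $v$ with weight $w(uv)$.
For a negative edge $e=uv$, add two vertices $e_u,e_v$ joined with weight $0$.
Join $e_u$ to the copies of $u$ with weight $w(e)$, and $e_v$ to the copies of $v$ with weight $0$.

A perfect matching of $\Gamma$ projects to a vertex-disjoint family of cycles and doubled nonnegative edges of the same total weight, and every cycle arises in this way.
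Hence Theorem~\ref{thm:main} finds a negative cycle if one exists.

Otherwise, for $t\ne s$, the perfect matchings of $\Gamma-s_2-t_2$ correspond to such families together with a disjoint $s$--$t$ path.
The distance from $s$ to $t$ is therefore $\zeta_{\Gamma-s_2}(t_2)$.
Lemma~\ref{lem:local}(b) computes all these values in $\OO(n^2)$ further time.
\end{proof}

\end{document}
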